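# Minimax Multi-Fidelity Mean Estimation with Known ANOVA Covariances: A Universal Sampling Design and an Uncomputable Optimum

Claude

*Autonomous unpublished manuscript*

**Abstract.** Standard multi-fidelity mean estimators evaluate models at inputs that are either identical or independent. We determine what can be achieved without this restriction. We consider $K+1$ square-integrable, multi-output models of $I$ independent inputs, with a known bound on the covariance of each ANOVA term. Error is measured in the worst case over ensembles obeying these bounds, and pilot costs are not counted. At every budget, linear unbiased estimators on pick-freeze designs are exactly minimax among all randomized, adaptive, and nonlinear algorithms. They can outperform approximate control variates and the multilevel best linear unbiased estimator by an unbounded factor. We construct one design, depending only on the costs and the budget, that is optimal for all covariances and any number of outputs, up to factors depending only on $I$ and $K$. For fixed $I\ge2$ its overhead has order $K^I$, which no covariance-independent design can improve. Finally, we prove that the optimal product of cost and variance is uncomputable. When the number of inputs is unrestricted, no Turing machine approximates it to a requested accuracy, even for four scalar models.

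## 1. Introduction

The accuracy of an uncertainty quantification study is usually limited by the number of high-fidelity simulations that can be afforded. Multi-fidelity methods ease this limit by combining a few such simulations with many runs of cheaper models. Every such method must choose where to evaluate each model and how to combine the results. This paper studies the best possible pair of choices for estimating a mean.

The known answers have grown steadily more general. Multilevel Monte Carlo (MLMC) [2] and multi-fidelity Monte Carlo (MFMC) [3] prescribe how sample sets overlap. Approximate control variates (ACV) [4] allow other overlaps. The multilevel best linear unbiased estimator (MLBLUE) [5] optimizes over all groupings of models, which can be done by semidefinite programming [6]. Vector-valued versions appear in [1, 7, 8], and Berrett [11] gives the nonlinear efficiency bound for independent samples with missing blocks of variables. Gorodetsky, Jakeman, and Eldred [9] pose the general problem of finding the best estimator and sampling strategy, and leave it open.

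In the usual form of these mean estimators, two inputs are either identical or independent. Linear unbiased estimators are then limited by the optimal control variate (OCV), which uses the exact low-fidelity means [4, 5, 10]. Sensitivity analysis uses a richer kind of sample. In a pick-freeze design, two inputs share some coordinates and differ in the others [12, 13].

Our starting point is the work of Dixon, Warner, Bomarito, and Gorodetsky [1]. They show that additional outputs and statistics can greatly improve an estimator, and they derive covariances for multi-fidelity pick-freeze estimators of Sobol indices. Their mean estimators do not use pick-freeze samples. Such samples, however, expose the ANOVA terms of a cheap model, and each term can act as an additional output with its own weight. We ask how much this gains, whether any other strategy gains more, and whether the best strategy can be found.

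Coordinate reuse has appeared in single-model integration, in product-form estimators [14] and randomized dimension reduction [15]. Other multi-fidelity methods change the input coupling using learned structure [16] or use quasi-Monte Carlo points [17]. To our knowledge, optimality over all partially shared inputs has not been treated.

Our contributions assume independent inputs and known bounds on the ANOVA covariances. First, Theorem 3.2 shows that linear estimators on pick-freeze designs are exactly minimax among all algorithms. Theorem 3.3 identifies the limit that replaces the OCV.

Second, Theorem 3.4 gives an explicit design that is within constant factors of every algorithm, simultaneously for all linear combinations of outputs. The factors depend on the numbers of inputs and models. They do not depend on the covariances, costs, budget, or number of outputs. MLBLUE has no such guarantee, even with two models and two inputs. Proposition 3.5 shows that the dependence on the number of models is sharp for designs chosen without the covariances.

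Finally, Theorem 3.6 shows that, with the number of inputs unrestricted, no procedure computes a strategy within a requested tolerance of the best one. The proof uses the undecidability theorem behind the refutation of the Aldous–Lyons conjecture [20, 21].

Section 2 fixes the setting, Section 3 states the results, and Section 4 gives two examples. The longer proofs are in the appendices.

## 2. Background

### 2.1. Notation

Write $[I]=\{1,\dots,I\}$. For $u\subseteq[I]$, the vectors $x_u$ and $x_{-u}$ hold the coordinates of $x$ inside and outside $u$. Sums over $u$ run over nonempty subsets of $[I]$. For symmetric matrices, $X\preceq Y$ means that $Y-X$ is positive semidefinite. The pseudoinverse of $X$ is $X^+$.

### 2.2. Models and ANOVA Covariances

Let $z$ be uniform on $[0,1]^I$. A coordinate may encode any nonatomic random vector or field, so $I$ counts independent sources of randomness. The models $f_0,\dots,f_K:[0,1]^I\to\mathbb R^D$ are Borel and square integrable, with costs $C_0\ge C_1\ge\dots\ge C_K>0$. The target is $\mu_0=\mathbb E[f_0(z)]$.

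Stack all models into $\mathbf f$, and the low-fidelity models into $f_L$. The ANOVA decomposition is

$$\mathbf f(z)=\boldsymbol\mu+\sum_u\mathbf f^u(z),\qquad \mathbf f^u(z)=\sum_{v\subseteq u}(-1)^{|u\setminus v|}\,\mathbb E[\mathbf f(z)\mid z_v].\tag{2.1}$$

The term $\mathbf f^u$ depends only on $z_u$ and integrates to zero in each of those coordinates. Set

$$A^u=\operatorname{Var}[\mathbf f^u(z)],\qquad A=\sum_uA^u=\operatorname{Var}[\mathbf f(z)].$$

Every family of positive semidefinite matrices $(A^u)$ arises in this way. Indeed, take $\mathbf f^u=(A^u)^{1/2}\big(\prod_{i\in u}\varphi_r(z_i)\big)_r$ with orthonormal mean-zero functions $\varphi_r$.

### 2.3. Pick-Freeze Designs

Let $\xi_{i,s}$, for $i\in[I]$ and $s=0,1,\dots$, be independent uniform variables. A *label* is a vector $t$ of $I$ nonnegative integers. It specifies the input $z(t)=(\xi_{1,t_1},\dots,\xi_{I,t_I})$.

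A *design* $\mathcal D$ is a finite set of evaluations $a=(k_a,t_a)$, each consisting of a model index and a label. Its cost is $\sum_aC_{k_a}$. It is *classical* if any two of its labels are equal or differ in every coordinate. MLMC, MFMC, ACV, and MLBLUE use classical designs.

A linear estimator has the form

$$Q=\sum_{a\in\mathcal D}W_af_{k_a}(z(t_a))=\sum_{a\in\mathcal D}\Lambda_a\mathbf f(z(t_a)).\tag{2.2}$$

Here $W_a\in\mathbb R^{D\times D}$, and the block row $\Lambda_a$ has $W_a$ in block $k_a$ and zeros elsewhere. We call $Q$ unbiased if $\sum_a\Lambda_a=E:=[\mathrm{Id},0,\dots,0]$.

If $\mathcal D$ evaluates $f_0$, the Gauss–Markov theorem gives an unbiased linear estimator whose covariance is least in the order $\preceq$. We denote this covariance by $\Sigma(\mathcal D)$, and use the notation only for such designs.

### 2.4. General Algorithms

Given $(A^u)$, let $\mathcal F$ be the class of ensembles with arbitrary means and $\operatorname{Var}[\mathbf f^u]\preceq A^u$ for all $u$.

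An *algorithm with budget $B$* chooses models and input points sequentially, as measurable functions of a random seed and the earlier answers. It never spends more than $B$. Its output $Q$ may be nonlinear and biased. It *guarantees* a matrix $\Sigma$ if

$$\mathbb E\big[(Q-\mu_0)(Q-\mu_0)^T\big]\preceq\Sigma\qquad\text{for every }\mathbf f\in\mathcal F.$$

Throughout, $B\ge C_0$.

## 3. Optimal Sampling Strategies

### 3.1. Setup and Summary

> **Required covariances.** The weights below use the matrices $A^u$. These are determined by the pick-freeze covariances $\operatorname{Cov}[\mathbf f(x),\mathbf f(x_v,y_{-v})]=\sum_{u\subseteq v}A^u$, where $x$ and $y$ are independent inputs. We treat them as known.

| Question | Result | Proof |
|---|---|---|
| Which algorithms are minimax? | Theorem 3.2 | Appendix A |
| What limits variance reduction? | Theorem 3.3 | Section 3.3 |
| Is one design always nearly optimal? | Theorem 3.4, Proposition 3.5 | Appendices B, C |
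| Can the optimum be computed? | Theorem 3.6 | Appendix D |

A *$u$-cell* of a design is a maximal set of evaluations whose labels agree on $u$. For a cell $c$, put $\Lambda(c)=\sum_{a\in c}\Lambda_a$. The following is a matrix form of a standard pick-freeze identity [13].

**Proposition 3.1 (Covariance on any design).** *The estimator (2.2) satisfies*

$$\operatorname{Var}[Q]=\sum_u\ \sum_{u\text{-cells }c}\Lambda(c)A^u\Lambda(c)^T.\tag{3.1}$$

*Proof.* The vectors $\mathbf f^u(z(t))$ and $\mathbf f^v(z(t'))$ coincide if $u=v$ and $t_u=t'_u$. Otherwise, one of them involves a variable $\xi_{i,s}$ that the other does not, and it integrates to zero in that variable. They are then uncorrelated. Expanding $Q$ by (2.1) gives (3.1). ∎

### 3.2. Minimax Optimality

**Theorem 3.2 (Pick-freeze designs are minimax).** *Some algorithm with budget $B$ guarantees $\Sigma$ if and only if*

$$\Sigma\succeq\sum_jp_j\,\Sigma(\mathcal D_j)$$

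*for finitely many designs $\mathcal D_j$ of cost at most $B$ and a probability vector $(p_j)$. If the algorithm evaluates $f_0$ at most $N$ times, the designs can be chosen to do so as well.*

The trace and $\det^{1/D}$ are concave and increasing on positive semidefinite matrices. Each of the two allocation criteria discussed in [1] is therefore minimized, over all guarantees, by a single design with linear weights.

### 3.3. The Limit of Variance Reduction

For a positive semidefinite matrix $X$ with high-fidelity block $0$ and low-fidelity block $L$, define

$$\alpha(X)=X_{0L}X_{LL}^+,\qquad S(X)=X_{00}-X_{0L}X_{LL}^+X_{L0}.$$

The OCV bound states that a classical design with $N$ high-fidelity evaluations has $\Sigma(\mathcal D)\succeq S(A)/N$. For general designs, the Schur complement is instead taken term by term.

**Theorem 3.3 (Limit with $N$ high-fidelity evaluations).** *Every matrix guaranteed by an algorithm that evaluates $f_0$ at most $N$ times satisfies*

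$$\Sigma\succeq\frac1N\sum_uS(A^u).$$

*Designs with $N$ high-fidelity evaluations approach this bound as their number of low-fidelity evaluations grows. With $\alpha=\alpha(A)$ and $\alpha_u=\alpha(A^u)$,*

$$S(A)-\sum_uS(A^u)=\sum_u(\alpha-\alpha_u)A^u_{LL}(\alpha-\alpha_u)^T.\tag{3.2}$$

*Proof.* By Theorem 3.2, it suffices to prove the lower bound for unbiased linear estimators. Let $W(c)$ be block $0$ of $\Lambda(c)$. Completing the square gives

$$\Lambda(c)A^u\Lambda(c)^T\succeq W(c)S(A^u)W(c)^T.$$

For each $u$, the matrices $W(c)$ sum to the identity, and at most $N$ are nonzero. By Cauchy–Schwarz, the sum over $u$-cells is at least $S(A^u)/N$. Now apply (3.1).

For attainment, let $\beta_v=\sum_{u\supseteq v}(-1)^{|u\setminus v|}\alpha_u$ for each $v\subseteq[I]$. These matrices sum to zero. With independent inputs $x^s$ and $y^{sr}$, set

$$Q=\frac1N\sum_{s=1}^N\Big[f_0(x^s)-\frac1M\sum_{r=1}^M\sum_{v\subseteq[I]}\beta_vf_L(x^s_v,y^{sr}_{-v})\Big].$$

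By (2.1), the conditional mean of the bracket given $x^s$ is $f_0(x^s)-\sum_u\alpha_uf_L^u(x^s)$. This vector has covariance $\sum_uS(A^u)$. The expected conditional covariance is $O(1/M)$.

Finally, $[\mathrm{Id},-\alpha]A^u[\mathrm{Id},-\alpha]^T=S(A^u)+(\alpha-\alpha_u)A^u_{LL}(\alpha-\alpha_u)^T$. Summing over $u$ gives (3.2). ∎

Thus the OCV is the true limit exactly when one weight matrix is optimal for every ANOVA term.

### 3.4. A Universal Design

We now charge for the low-fidelity evaluations. Fix $d\in[I]$ such that $A^u=0$ whenever $|u|>d$. The choice $d=I$ is always valid and imposes no assumption.

Let $M_k$ be the least power of two with $M_k\ge B/C_k$. For $m\in\{0,\dots,K\}^I$, define

$$t(m,s)=(s\bmod M_{m_1},\ \dots,\ s\bmod M_{m_I}).$$

As $s$ increases, input $i$ cycles through roughly as many values as model $m_i$ can afford.

Let $\mathcal M_k$ be the set of $m\in\{0,\dots,k\}^I$ with at most $d$ entries below $k$. The *universal design* consists of the evaluations in the averages

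$$Q_{k,m}=\frac1{M_k}\sum_{s=0}^{M_k-1}f_k\big(z(t(m,s))\big),\qquad 0\le k\le K,\quad m\in\mathcal M_k.\tag{3.3}$$

Let $\Sigma_B^*$ be the covariance of their best linear unbiased combination. By the proof of Proposition 3.1,

$$\operatorname{Cov}[Q_{k,m},Q_{l,m'}]=\sum_u\frac{P_u}{M_kM_l}A^u_{kl},$$

where $P_u$ counts the pairs $s<M_k$, $s'<M_l$ with $t(m,s)_u=t(m',s')_u$. The weights therefore solve a linear system whose size does not depend on $B$.

Let $F_0=1$ and $F_n=\sum_{j<n}\binom njF_j$. These are the ordered Bell numbers, with $F_1=1$, $F_2=3$, and $F_3=13$.

**Theorem 3.4 (Universal design).** *The universal design costs at most $2\kappa B$, where*

$$\kappa=\min\{(K+1)^I,\ (K+1)(IK+1)^d\}.$$

*If any algorithm with budget $B$ guarantees $\Sigma$, then*

$$\Sigma_B^*\preceq F_d^2\,\Sigma.$$

Averaging $F_d^2$ independent copies matches or improves on every guarantee available at budget $B$. With $d=I$, the design uses no covariance information. For bounded interaction order $d$, the overhead is polynomial in $I$ and $K$.

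For fixed $I$, the general overhead is $O(K^I)$. This order is necessary even when the weights may depend on the covariances.

**Proposition 3.5 (Sharpness in the number of models).** *For each $I\ge2$ there is $c_I>0$ with the following property. Let $K\ge I$ and $D=1$. Suppose that, for all costs and budgets $B$, some design $\mathcal D$ of cost at most $\kappa' B$ satisfies*

$$\Sigma(\mathcal D)\le\rho\min_{\operatorname{cost}(\mathcal D')\le B}\Sigma(\mathcal D')\qquad\text{for every family }(A^u).$$

*Then $\kappa'\rho\ge c_I\binom KI$.*

### 3.5. Uncomputability of the Optimum

For $D=1$, define

$$\gamma=\inf_{\mathcal D}\ \operatorname{cost}(\mathcal D)\,\Sigma(\mathcal D).$$

By Theorem 3.2, the minimax mean squared error at budget $B$ is at least $\gamma/B$. Replicating a nearly optimal design shows that it equals $(\gamma+o(1))/B$ as $B\to\infty$. For classical designs, the corresponding constant is the value of a finite convex program [5, 6].

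**Theorem 3.6 (The optimal constant is uncomputable).** *Fix $K=3$, $D=1$, and costs $(3,1,1,1)$. No Turing machine, given $I$, rational positive semidefinite matrices $(A^u)$, and a rational $\eta>0$, always returns a number within $\eta$ of $\gamma$. Likewise, none always returns a design with $\operatorname{cost}(\mathcal D)\Sigma(\mathcal D)\le(1+\eta)\gamma$.*

At any fixed budget, the best design can be found by enumeration. There is therefore no computable bound on the budget needed to come within a given tolerance of the best efficiency.

**Remark 3.7 (Other statistics).** With finite fourth moments, one may append $f_k\otimes f_k$ to the outputs. One may also append pick-freeze products, viewed as models of $2I$ inputs. Covariances and Sobol indices are smooth functions of the enlarged mean, provided the total variance is positive. Our comparisons between linear estimators then pass, by the delta method, to plug-in estimators based on replicated designs. We do not claim the minimax lower bound for these statistics, because $\mathcal F$ ignores algebraic relations among outputs.

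## 4. Synthetic Examples

### 4.1. An Uncorrelated Low-Fidelity Model

Let $g(z_1)$ be a main effect and $h(z_1,z_2)$ a pure interaction, each of unit variance. Take

$$f_0=\mu_0+g+h,\qquad f_1=\mu_1+g-h.$$

The models are uncorrelated, so every classical design of cost $B$ has variance at least $2C_0/B$. With independent inputs $y,x^1,\dots,x^N$, consider

$$Q=f_0(y)+f_1(y)+\frac1N\sum_{s=1}^N\big[f_1(x^s)-2f_1(y_1,x^s_2)\big].$$

Then $Q-\mu_0=N^{-1}\sum_s[g(x_1^s)-h(x^s)+2h(y_1,x_2^s)]$. The variance is $6/N$ and the cost is $C_0+(2N+1)C_1$, so $\gamma\le12C_1$. The asymptotic gain over the optimal MLBLUE is at least $C_0/(6C_1)$, which is unbounded.

### 4.2. A System of Dixon et al.

The first outputs of two models in [1, Section 4.2.1] are $f_0=\sum_{i=1}^9z_i^3$ and $f_2=\sum_{i=1}^9i\,z_i^3$. Their squared correlation is $15/19$. With these two scalar models, a classical design reduces variance by at most a factor $19/4$, however cheap $f_2$ is.

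Here $S(A^u)=0$ for every $u$. The estimator

$$f_0(y)+\frac1N\sum_{s=1}^N\sum_{i=1}^9\frac{f_2(x_i^s,y_{-i})-f_2(y)}{i}$$

equals $N^{-1}\sum_sf_0(x^s)$ and costs $C_0+(9N+1)C_2$. In [1], the individual main effects are supplied as extra model outputs. The design recovers them from the scalar output alone.

## 5. Conclusion

For independent inputs and known ANOVA covariance bounds, minimax multi-fidelity mean estimation reduces exactly to choosing a pick-freeze design. Classical designs can be arbitrarily far from optimal. One explicit design is always within factors depending on $I$ and $K$, while the exact optimum is uncomputable.

The lower bounds are worst-case statements, so they leave room for gains from smoothness or other known structure. The factors in Theorem 3.4 grow quickly with the interaction order, and we have not optimized that dependence. Open questions include the pilot cost of estimating $(A^u)$, the computability of $\gamma$ for fixed $I$, and whether $\gamma$ can be computed within an absolute constant factor.

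## Appendix A. Proof of Theorem 3.2

For sufficiency, choose $\mathcal D_j$ with probability $p_j$ and use its optimal weights. Formula (3.1) is increasing in each $A^u$, so the guarantee holds throughout $\mathcal F$.

For necessity, we use Bakhvalov's method of averaging over a prior, with the standard treatment of adaptivity under Gaussian priors [18]. Suppose that an algorithm guarantees $\Sigma$. It makes at most $n=\lfloor B/C_K\rfloor$ evaluations.

**The prior.** Fix $\tau>0$, $0<\eta<1$, and an integer $q>n$. Divide $[0,1]$ into $q$ equal intervals. Independently draw

$$\boldsymbol\mu\sim\mathcal N(0,\tau\,\mathrm{Id}),\qquad G^u(t)\sim\mathcal N(0,(1-\eta)A^u)\quad(t\in[q]^u).$$

Center the array $G^u$ in each of its indices, and let $\mathbf f^u$ be the resulting step function. Then $\mathbf f=\boldsymbol\mu+\sum_u\mathbf f^u$ has exactly these ANOVA terms.

Centering is an orthogonal projection, so

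$$\operatorname{Var}_z[\mathbf f^u]\preceq q^{-|u|}\sum_tG^u(t)G^u(t)^T.$$

The right side has range inside that of $A^u$ and converges in probability to $(1-\eta)A^u$. Hence $\pi_q:=\mathbb P(\mathbf f\notin\mathcal F)\to0$ as $q\to\infty$.

**The posterior variance.** Label each query by its interval indices. The queries then form a random design $\mathcal D$. Given the seed, whether a particular query sequence occurs is determined by the answers to those queries. The posterior is therefore the Gaussian conditional law for the realized design, as if that design had been fixed in advance.

Fix a unit vector $b\in\mathbb R^D$. The posterior variance of $b^T\mu_0$ is the least error of a linear predictor:

$$v=\min_\lambda\Big\{\tau\Big|b^TE-\sum_a\lambda_a\Big|^2+\sum_u\operatorname{Var}\Big[\sum_a\lambda_a\mathbf f^u(t_a)\Big]\Big\}\le\tau.$$

Here $\lambda_a$ is a row vector supported on block $k_a$, and the variances are under the prior with the design held fixed.

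The array $\mathbf f^u$ has covariance $(1-\eta)(\mathrm{Id}_q-\mathbf 1\mathbf 1^T/q)^{\otimes|u|}\otimes A^u$. At most $n$ indices are used in each coordinate. A principal submatrix of $\mathrm{Id}_q-\mathbf 1\mathbf 1^T/q$ of order at most $n$ has no eigenvalue below $1-n/q$. Consequently $v\ge\theta\,v_\tau(\mathcal D,b)$, where $\theta=(1-\eta)(1-n/q)^I$ and

$$v_\tau(\mathcal D,b)=\min_\lambda\Big\{\tau\Big|b^TE-\sum_a\lambda_a\Big|^2+\sum_u\sum_{u\text{-cells }c}\lambda(c)A^u\lambda(c)^T\Big\}.$$

As $\tau\to\infty$, this quadratic penalty problem converges to its constrained version. Thus $v_\tau(\mathcal D,b)\to b^T\Sigma(\mathcal D)b$ if $\mathcal D$ evaluates $f_0$. Otherwise $v_\tau(\mathcal D,b)=\tau$.

**Passing to the limit.** Let $e=b^T(Q-\mu_0)$, let $R>0$, and let $Z$ be an independent standard normal variable. The distance from a normal variable to a constant is stochastically smallest when that constant is its mean. Therefore

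$$\begin{aligned}b^T\Sigma b&\ge\mathbb E\min(e^2,R)-R\pi_q\\&\ge\mathbb E\min(vZ^2,R)-R\pi_q\\&\ge\theta\,\mathbb E\,v_\tau(\mathcal D,b)-\mathbb E(\tau Z^2-R)_+-R\pi_q.\end{aligned}$$

For each integer $\tau\ge2$, choose $\eta$, then $R$, then $q$, so that $\theta\ge1-1/\tau$ and the two subtracted terms total at most $1/\tau$. These choices do not depend on $b$.

Up to relabeling within each coordinate, there are finitely many designs $\mathcal D_j$ of cost at most $B$. Let $p_j^\tau$ be their probabilities. For every unit $b$,

$$b^T\Sigma b+1/\tau\ge(1-1/\tau)\sum_jp_j^\tau\,v_\tau(\mathcal D_j,b).$$

Pass to a subsequence along which $p^\tau\to p$. Designs that omit $f_0$ must have $p_j=0$, and the required matrix inequality follows. If the algorithm evaluates $f_0$ at most $N$ times, designs with more such evaluations have probability zero throughout. ∎

## Appendix B. Proof of Theorem 3.4

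**Cost.** Each $M_k$ divides $M_{k+1}$, and $C_kM_k<2B$. Suppose $m\in\mathcal M_k$ has $j=\max m<k$. Its labels have period $M_j$. For $s<M_j$, they are unchanged when the entries of $m$ equal to $j$ are raised to $k$. Such an $m$ therefore adds no evaluations.

The remaining averages are indexed by vectors in $\{0,\dots,K\}^I$ with at most $d$ entries below their maximum. There are at most $\kappa$ such vectors, and each average costs less than $2B$.

**Levels.** By Theorem 3.2, it suffices to compare with an unbiased linear estimator $Q$ on a design $\mathcal D$ of cost at most $B$. We construct an unbiased combination $\widetilde Q$ of the averages (3.3) with $\operatorname{Var}[\widetilde Q]\preceq F_d^2\operatorname{Var}[Q]$.

The *level* $\ell(c)$ of a cell is the least model index evaluated in it. Let $\ell_u(a)$ be the level of the $u$-cell containing $a$. For $\emptyset\ne v\subseteq u$, the value $\ell_v(a)$ depends only on the $u$-cell of $a$, and

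$$\ell_v(a)\le\ell_u(a)\le k_a.$$

The $u$-cells are disjoint, and each cell $c$ contains an evaluation of cost $C_{\ell(c)}$. Hence

$$\sum_{u\text{-cells }c}\frac1{M_{\ell(c)}}\le\sum_{u\text{-cells }c}\frac{C_{\ell(c)}}B\le1.\tag{B.1}$$

**Signed measures.** Let $\delta_j^w$ be the unit mass at $(j,\dots,j)\in\{0,\dots,K\}^w$. Define signed measures on $\{0,\dots,K\}^u$ by $\Phi_{a,\emptyset}=1$ and

$$\Phi_{a,u}=\sum_{v\subsetneq u}(-1)^{|u\setminus v|+1}\,\Phi_{a,v}\otimes\delta_{\ell_u(a)}^{u\setminus v}.$$

For nonempty $u$, they have three properties.

1. The measure $\Phi_{a,u}$ depends only on the $u$-cell of $a$ and is supported on $\{m:\max m=\ell_u(a)\}$.
2. Its total variation is at most $F_{|u|}$.
3. Its marginal on any $w\subseteq u$ is $\Phi_{a,w}$.

The first two follow by induction from the monotonicity of the levels and the recursion for $F_n$. For the third, sum out one coordinate $i$ and put $w=u\setminus\{i\}$. By induction, the terms $v$ and $v\cup\{i\}$ cancel for each $v\subsetneq w$. Only $v=w$ remains, with a positive sign.

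We next use a truncated anchored decomposition, as in [19]. Set

$$\Delta_{a,v}=\sum_{w\subseteq v}(-1)^{|v\setminus w|}\Phi_{a,w}\otimes\delta_{k_a}^{v\setminus w},\qquad \Psi_a=\sum_{v\subseteq[I],\ |v|\le d}\Delta_{a,v}\otimes\delta_{k_a}^{[I]\setminus v}.$$

The measure $\Psi_a$ is supported on $\mathcal M_{k_a}$. By property 3, summing out any coordinate of $\Delta_{a,v}$ gives zero. For $|u|\le d$, only the terms $v\subseteq u$ therefore contribute to the $u$-marginal of $\Psi_a$. Möbius inversion shows that this marginal is $\Phi_{a,u}$. In particular, $\Psi_a$ has total mass one.

**The estimator.** Define

$$\widetilde Q=\sum_{a\in\mathcal D}\sum_m\Psi_a(m)\,W_aQ_{k_a,m}.$$

It is unbiased because each $\Psi_a$ has mass one.

The sequence $t(m,s)_u$ has period $M_{\max m_u}$ and takes distinct values within a period. Let $\bar{\mathbf f}^u_{m_u}$ be the average of $\mathbf f^u$ over one period. Its covariance is $A^u/M_{\max m_u}$. The period divides $M_k$, so the $u$-term of $Q_{k,m}$ is block $k$ of $\bar{\mathbf f}^u_{m_u}$.

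For $|u|\le d$, the $u$-term of $\widetilde Q$ is therefore

$$\widetilde Q^u=\sum_{u\text{-cells }c}\ \sum_{m\in\{0,\dots,K\}^u}\Phi_{c,u}(m)\,\Lambda(c)\,\bar{\mathbf f}^u_m,$$

where $\Phi_{c,u}$ is the common value of $\Phi_{a,u}$ for $a\in c$.

Fix $b\in\mathbb R^D$ and put $\sigma_c=(b^T\Lambda(c)A^u\Lambda(c)^Tb)^{1/2}$. The triangle inequality in $L^2$, properties 1 and 2, Cauchy–Schwarz, and (B.1) give

$$\operatorname{Var}[b^T\widetilde Q^u]\le F_{|u|}^2\Big(\sum_c\frac{\sigma_c}{\sqrt{M_{\ell(c)}}}\Big)^2\le F_{|u|}^2\sum_c\sigma_c^2.$$

Different ANOVA terms are uncorrelated, and those with $|u|>d$ vanish. Summing over $u$ and applying (3.1) completes the proof. ∎

## Appendix C. Proof of Proposition 3.5

Let $T$ be a large power of two, and take $C_k=T^{-k}$. Fix $1\le j_1<\dots<j_I\le K$. Choose mutually uncorrelated functions $g_1,\dots,g_{I-1},h_1,\dots,h_I$, where $g_r$ and $h_r$ are pure ANOVA terms for the set $[r]$. Give them variances

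$$\operatorname{Var}[g_r]=T^{j_r},\quad\operatorname{Var}[h_r]=T^{j_{r+1}}\quad(r<I),\qquad\operatorname{Var}[h_I]=T^{j_I}.$$

Up to additive constants, set

$$f_0=f_{j_1}=h_1,\qquad f_{j_{r+1}}=g_r+h_r+h_{r+1}\quad(1\le r<I).$$

All other models are constant.

**An efficient estimator.** Use the averages (3.3) with $M_k=T^k$ and $d=I$. Each costs at most one. Define

$$\nu_r=\Big(\bigotimes_{i<r}(\delta_{j_{i+1}}-\delta_{j_i})\Big)\otimes\delta_{j_r}^{\{r,\dots,I\}}.$$

Add $\sum_r\sum_m\nu_r(m)Q_{j_r,m}$ to one evaluation of $f_0-f_{j_1}$. The result is unbiased and costs at most $B:=2^{I+1}$.

For $r<I$, the $[r]$-marginal of $\nu_r+\nu_{r+1}$ is supported on vectors with last entry $j_{r+1}$. Thus $h_r$ enters through averages over $T^{j_{r+1}}$ distinct labels. Similarly, $g_r$ enters through averages over at least $T^{j_r}$ labels, and $h_I$ through averages over $T^{j_I}$ labels. Each function contributes a standard deviation of at most $2^{I-1}$. The variance is therefore at most $V:=I4^I$.

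**The assumed design.** Let $\mathcal D$ be the design in the hypothesis for these costs and this budget. It has unbiased weights with variance at most $\rho V$. For $\mathcal X\subseteq\mathcal D$, let $w_r(\mathcal X)$ be the total weight of the evaluations of $f_{j_r}$ in $\mathcal X$. Include the evaluations of $f_0$ in $w_1$.

Use the levels of Appendix B. At most $\kappa'BT^j$ of the $[r]$-cells have level at most $j$. If $\mathcal X$ is a union of such cells and $r<I$, Cauchy–Schwarz applied to the variance contributions of $h_r$ and $g_r$ gives

$$|w_r(\mathcal X)+w_{r+1}(\mathcal X)|^2\le\kappa'B\rho V\,T^{j-j_{r+1}},\qquad|w_{r+1}(\mathcal X)|^2\le\kappa'B\rho V\,T^{j-j_r}.\tag{C.1}$$

Let $\mathcal X_r=\{a:\ell_{[i]}(a)=j_i\text{ for all }i\le r\}$, with $\mathcal X_0=\mathcal D$. We claim that, as $T\to\infty$,

$$w_r(\mathcal X_{r-1})=(-1)^{r-1}+o(1).$$

For $r=1$, this is unbiasedness. For the inductive step, let $\mathcal X'=\mathcal X_{r-1}\cap\{\ell_{[r]}\le j_r\}$. This is a union of $[r]$-cells, and it contains every evaluation in $\mathcal X_{r-1}$ counted by $w_r$. The first bound in (C.1) gives $w_{r+1}(\mathcal X')=(-1)^r+o(1)$. The second, with $j=j_r-1$, gives $w_{r+1}(\mathcal X'\setminus\mathcal X_r)=o(1)$. The claim follows.

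Suppose $\mathcal X_{I-1}$ contains $n$ evaluations of $f_{j_I}$. The term $h_I$ occurs only in this model, so $\rho V\ge(1-o(1))T^{j_I}/n$. These evaluations therefore cost at least $(1-o(1))/(\rho V)$.

The sets of evaluations obtained from different sequences $(j_1,\dots,j_I)$ are disjoint, because an evaluation's levels and model index determine the sequence. Summing their costs and letting $T\to\infty$ gives $\kappa'B\ge\binom KI/(\rho V)$. We may take $c_I=1/(BV)$. ∎

## Appendix D. Proof of Theorem 3.6

A *subgroup test* consists of a finite set $\mathcal G$, a finite subset $\mathcal W$ of the free group on $\mathcal G$, and a function $\phi$ from subsets of $\mathcal W$ to $[0,1]\cap\mathbb Q$. For an action $\sigma$ of the free group on a nonempty finite set $X$, put

$$\operatorname{val}(\sigma)=\frac1{|X|}\sum_{x\in X}\phi\big(\{w\in\mathcal W:\sigma(w)x=x\}\big).$$

The *sofic value* of the test is $\sup_\sigma\operatorname{val}(\sigma)$. We use the following result. It combines the reduction from games to subgroup tests in [20, Section 7] with [21, Theorem 1.1].

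**Theorem D.1 (Bowen, Chapman, Lubotzky, and Vidick [20, 21]).** *No Turing machine, given a subgroup test and a rational $\eta>0$, always returns its sofic value within $\eta$.*

Call a design *regular of order $n$* if it evaluates only models $1,2,3$, each $n$ times, and any two labels of the same model differ in every coordinate. Let $X_k$ be the set of evaluations of model $k$. Given rational functions $\psi_{12},\psi_{13},\psi_{23}$ on subsets of $[I]$, vanishing at $\emptyset$, define the *score*

$$\frac1n\sum_{k<l}\ \sum_{a\in X_k,\ a'\in X_l}\psi_{kl}\big(\{i:t_{a,i}=t_{a',i}\}\big).$$

Let $\omega$ be its supremum over regular designs of all orders. A design with no agreements shows that $\omega\ge0$.

**Lemma D.2 (From variance to score).** *A machine that approximates $\gamma$ as in Theorem 3.6 yields one that approximates $\omega$ to any requested accuracy.*

*Proof.* By Möbius inversion, write $\psi_{kl}(v)=\sum_{\emptyset\ne u\subseteq v}H^u_{kl}$. Regard $H^u$ as a symmetric $3\times3$ matrix with zero diagonal. Let the integer $h\ge1$ bound all the operator norms $\|H^u\|$, and put $J=2^I-1$.

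For rational $0<\varepsilon\le1/(2h)$, give $(f_1,f_2,f_3)$ the ANOVA covariances $\mathrm{Id}-\varepsilon H^u$, and set $f_0=f_1+f_2+f_3$. We show that

$$9J-6\varepsilon\omega-c\,\varepsilon^{5/4}\le\gamma\le9J-6\varepsilon\omega,\tag{D.1}$$

where $c$ is computable from $I$ and $h$. The lemma follows by first choosing $\varepsilon$ small and then approximating $(9J-\gamma)/(6\varepsilon)$.

*Removing model $0$.* Replace each evaluation of $f_0$ by evaluations of its three summands, and merge duplicates. This preserves the variance and does not increase the cost. The weights of each of the three models now sum to one.

Conversely, any such three-model estimator becomes unbiased after adding one evaluation of $f_0-f_1-f_2-f_3$. This term has zero variance, and its cost is negligible after replication. Hence $\gamma$ is the infimum of cost times variance over these three-model estimators.

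After triplication, we may assume there are $3n$ evaluations in total. Rescale the weights so that those of each model sum to $n$. Let $p_k^u(t)$ be the total weight of the model-$k$ evaluations whose labels restrict to $t$ on $u$. Collect these numbers into a vector $p$. By (3.1), the original product of cost and variance equals

$$\frac3n\big(\|p\|^2-\varepsilon H(p)\big),\qquad H(p)=\sum_u\sum_tp^u(t)^TH^up^u(t).\tag{D.2}$$

*Upper bound.* A regular design with unit weights has $\|p\|^2=3Jn$, and $H(p)$ is $2n$ times its score. This gives the upper bound in (D.1).

*Lower bound.* Since $\omega\ge0$, we may assume that (D.2) is at most $9J$. Then $(1-\varepsilon h)\|p\|^2\le3Jn$, so

$$\Delta:=\|p\|^2-3Jn\le6Jh\varepsilon n.$$

Let $\chi_k^u(t)$ be one if some model-$k$ label restricts to $t$ on $u$, and zero otherwise. Put $n_u=\sum_{k,t}\chi_k^u(t)\le3n$. Since $\langle p,\chi\rangle=3Jn$,

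$$\Delta=\|p-\chi\|^2+\sum_u(3n-n_u).\tag{D.3}$$

In particular, $\Delta\ge0$. Let $N_k$ be the number of model-$k$ evaluations. Cauchy–Schwarz on the entries with $u=[I]$ gives $|N_k-n|\le\sqrt{3n\Delta}$.

For each input $i$, group the evaluations by model and by their $i$th label coordinate, and mark all but one in each group. By (D.3), at most $\Delta$ evaluations are marked in total. Delete them. Then delete further evaluations, or insert evaluations with fresh labels, until each model has $n$.

The result is a regular design, reached after at most $2\Delta+3\sqrt{3n\Delta}$ deletions and insertions. Each operation changes at most $J$ entries of $\chi$. If $p'$ is the vector of this regular design with unit weights, then

$$\|p-p'\|\le\sqrt\Delta+\sqrt{J\big(2\Delta+3\sqrt{3n\Delta}\big)}\le c_1\varepsilon^{1/4}\sqrt n.$$

Both $\|p\|$ and $\|p'\|$ are at most $\sqrt{6Jn}$. Therefore

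$$H(p)\le H(p')+h\|p-p'\|\big(\|p\|+\|p'\|\big)\le2n\omega+c_2\varepsilon^{1/4}n.$$

The constants $c_1,c_2$ are computable from $J$ and $h$. Substituting into (D.2) and using $\|p\|^2\ge3Jn$ proves (D.1). ∎

The next lemma encodes group multiplication by three families of matchings. A related encoding, through Dowling geometries, is used in [22].

**Lemma D.3 (From score to sofic value).** *From a subgroup test one can compute $I$, functions $\psi_{kl}$, and an integer $R$ such that $\omega-R$ is the sofic value.*

*Proof.* Enlarge $\mathcal W$ so that it contains the identity $e$, the generators and their inverses, and all suffixes of its reduced words. Let $\phi$ ignore the added words.

Take one input for each pair $(g,g')\in\mathcal W^2$ with $gg'\in\mathcal W$. For $w\in\mathcal W$, define the nonempty sets of inputs

$$u_{12}(w)=\{(g,g'):g'=w\},\quad u_{23}(w)=\{(g,g'):g=w\},\quad u_{13}(w)=\{(g,g'):gg'=w\}.$$

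Let $P=1+8\sum_{w\in\mathcal W}|w|$, where $|w|$ is word length, and let $R=3P|\mathcal W|$. Set

$$\psi_{kl}(v)=P\cdot\#\{w:u_{kl}(w)\subseteq v\},$$

and add to $\psi_{12}(v)$ the test term

$$\mathbf 1[u_{12}(e)\subseteq v]\ \phi\big(\{w:u_{12}(w)\subseteq v\}\big).$$

*From an action to a design.* Let $\sigma$ act on $[n]$. Index the evaluations of each model by $x\in[n]$. In coordinate $(g,g')$, give models $1,2,3$ the labels

$$\sigma(gg')x,\qquad\sigma(g)x,\qquad x,$$

respectively. This design is regular. For $k<l$, evaluations $x\in X_k$ and $y\in X_l$ agree on $u_{kl}(w)$ exactly when $y=\sigma(w)x$. The score is therefore $R+\operatorname{val}(\sigma)$.

*From a design to an action.* In a regular design of order $n$, agreement on $u_{12}(w)$, $u_{23}(w)$, and $u_{13}(w)$ defines partial bijections

$$\alpha_w:X_1\to X_2,\qquad\beta_w:X_2\to X_3,\qquad\zeta_w:X_1\to X_3.$$

Extend each to a bijection, and let $\delta$ be the total number of pairs added. Apart from the test term, the score is $R-P\delta/n$.

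Write $\operatorname{dist}$ for the number of points at which two bijections differ. Fix an input $(g,g')$. For all but at most $\delta$ points $x$, the values $\alpha_{g'}x$, $\beta_g(\alpha_{g'}x)$, and $\zeta_{gg'}x$ come from original pairs. These three evaluations then share coordinate $(g,g')$ with $x$. Regularity forces the two evaluations of model $3$ to coincide. Hence

$$\operatorname{dist}(\zeta_{gg'},\beta_g\alpha_{g'})\le\delta.$$

Identify $X_1,X_2,X_3$ so that $\alpha_e$ and $\beta_e$ are the identity. The inputs $(e,w)$ and $(w,e)$ show that $\zeta_w$ is within distance $\delta$ of both $\alpha_w$ and $\beta_w$. Thus, for every input $(g,g')$,

$$\operatorname{dist}(\alpha_{gg'},\alpha_g\alpha_{g'})\le4\delta.$$

Define an action by $\sigma(s)=\alpha_s$ for $s\in\mathcal G$. The input $(s^{-1},s)$ gives $\operatorname{dist}(\alpha_{s^{-1}},\sigma(s^{-1}))\le4\delta$. Induction along suffixes then gives

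$$\operatorname{dist}(\alpha_w,\sigma(w))\le8|w|\delta\qquad(w\in\mathcal W).$$

Outside a set of at most $P\delta$ points $x$, every $\alpha_wx$ therefore comes from an original pair and equals $\sigma(w)x$. Each such $x$ contributes exactly $\phi(\{w:\sigma(w)x=x\})$ to the sum of the test terms. Each remaining point contributes at most one. The score is at most

$$R-P\delta/n+\operatorname{val}(\sigma)+P\delta/n=R+\operatorname{val}(\sigma).$$

Taking suprema in both directions proves the lemma. ∎

By Lemmas D.2 and D.3, a machine approximating $\gamma$ would approximate every sofic value. This contradicts Theorem D.1 and proves the first assertion of Theorem 3.6.

For the second, $\operatorname{cost}(\mathcal D)\Sigma(\mathcal D)$ is computable by rational linear algebra. A single high-fidelity evaluation shows that $\gamma\le3A_{00}$. A machine returning designs within a factor $1+\eta$ of optimal would therefore approximate $\gamma$ within $3\eta A_{00}$ for every $\eta$, contradicting the first assertion. ∎
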